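# Regret Minimization with Undominated Averages Is as Hard as Nash Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Outside two-player zero-sum games, regret minimization need not approach a Nash equilibrium. Avoiding strictly dominated strategies has been proposed as an attainable substitute. We show that it is not attainable efficiently.

Our main result is that finding a coarse correlated equilibrium whose two marginals are not strictly dominated is PPAD-complete. This holds in explicitly given, symmetric, nearly zero-sum two-player games, at every inverse-polynomial accuracy. Hence no polynomial-time regret minimizer keeps its average strategy undominated unless Nash equilibria can be computed in polynomial time.

At constant accuracy, and without complexity assumptions, the same requirement raises the number of iterations of uncoupled play in $m\times m$ games from $O(\log m)$ to $m^{\Omega(1)}$. Finally, finding even one strategy that survives iterated strict domination in a two-player extensive-form game is as hard as Sink-of-Verifiable-Line, and hence cryptographically hard, even when the survivor is unique.

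## 1. Introduction

Regret minimization in self-play is the standard way to compute strategies for large games. An algorithm such as regret matching [20] or Counterfactual Regret Minimization (CFR) [28] produces a sequence of *current profiles*, and their *average* is then deployed. With two players and zero-sum payoffs, the average approaches a Nash equilibrium. In general games, equilibria are PPAD-hard to find [11, 13], so one has to ask for less.

Gibson [19] proposed asking for freedom from strict domination. Under a technical condition, he proved that the current profiles of CFR contain any given iteratively strictly dominated strategy on only a vanishing fraction of iterations. He offered this as a way to remove iterated domination from games whose normal form is too large for linear programming.

Two gaps remain. His elimination theorems for strategies do not cover the average, and he exhibits a regret-free sequence whose average is strictly dominated. The theorems also give no bound on time.

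The first gap looks like a defect that a better algorithm should repair. An undominated strategy only has to be a best response to *some* belief, however inaccurate. Moreover, the two requirements are compatible, since repeating a Nash equilibrium satisfies both, and each can be met separately by a linear program.

In this paper, we show that both gaps reflect obstacles to every algorithm.

1. Small regret with undominated averages is PPAD-complete in two-player normal-form games (Theorem 1). Behind this lies a statement about a single strategy: in a symmetric game with a small rake, it is PPAD-complete to find an undominated strategy against which no opponent makes a profit.
2. Uncoupled players need exponentially more iterations to obtain undominated averages with small regret than to obtain small regret alone (Theorem 2).
3. Discarding the average does not make iterated domination tractable in extensive form. Dominance-solvable two-player games can encode cryptographically hard problems (Theorem 3).

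Section 2 fixes notation, and Section 3 reviews regret minimization and related work. Section 4 introduces raked games. Section 5 states our results with proof sketches, and Section 6 concludes. Complete proofs are in Appendix A.

## 2. Games

### 2.1. Normal and Extensive Forms

All our games have two players. A **normal-form game** lists rational utilities $u_1(s,t)$ and $u_2(s,t)$ for every pair of actions. Utilities extend to mixed strategies by expectation. The game is **symmetric** if $u_1(s,t)=U(s,t)$ and $u_2(s,t)=U(t,s)$ for one matrix $U$.

An **extensive-form game** is an explicitly listed tree with chance moves, information sets and utilities at the leaves. We assume perfect recall. We identify pure strategies that differ only at information sets ruled out by the player's own earlier actions.

### 2.2. Solution Concepts

**Definition 1.** The **domination margin** of a mixed strategy $x$ of player 1 is
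$$D(x)=\max_{x'}\min_t\big(u_1(x',t)-u_1(x,t)\big),$$
where $x'$ ranges over mixed strategies. It is defined likewise for player 2. A strategy $x$ is **$\epsilon$-undominated** if $D(x)\le\epsilon$.

Thus $x$ is strictly dominated exactly when $D(x)>0$. By the minimax theorem, $x$ is $\epsilon$-undominated exactly when it is an $\epsilon$-best response to some belief about the opponent. In normal form, both $D(x)$ and the outcome of iterated removal can be computed by linear programming [12].

The pure strategies that survive iterated removal of strictly dominated strategies form nonempty sets that do not depend on the order of removal. Each survivor is a best response, among all strategies, to a belief supported on the opponent's survivors [23]. A mixed or behavioral strategy that survives uses only surviving pure strategies.

A distribution $\mu$ on action pairs, with marginals $x$ and $y$, is an **$\epsilon$-coarse correlated equilibrium** ($\epsilon$-CCE) if
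$$\max_s u_1(s,y)\le \mathbb E_\mu u_1+\epsilon,\qquad \max_t u_2(x,t)\le \mathbb E_\mu u_2+\epsilon. \tag{1}$$
A Nash equilibrium is a $0$-CCE that is a product distribution. Computing one exactly in a two-player normal-form game is in PPAD [22].

## 3. Regret Minimization

### 3.1. Current and Average Profiles

Let $(x^1,y^1),\dots,(x^T,y^T)$ be profiles with nonnegative weights $q_1,\dots,q_T$ summing to one. The **average regret** of player 1 is
$$\max_s\sum_{r=1}^T q_r\big(u_1(s,y^r)-u_1(x^r,y^r)\big),$$
and her **average strategy** is $\sum_r q_rx^r$. Those of player 2 are analogous. Both average regrets are at most $\epsilon$ exactly when $\sum_r q_r\,x^r\otimes y^r$ is an $\epsilon$-CCE. The marginals of this distribution are the average strategies.

In **uncoupled play**, each player knows only her own utilities. On each iteration she chooses a pure action by an arbitrary randomized rule, and then observes the opponent's action. Regret and averages refer to the actions played, with equal weights. With $m$ actions and bounded utilities, exponential weights reaches average regret $\epsilon$ with high probability in $O(\log m/\epsilon^2)$ iterations [10].

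### 3.2. Other Work on Domination and Correlation

A CCE can be supported on strictly dominated actions [25]. Wu, Xu and Yao [27] show that common learning algorithms can take exponentially long to remove iterated domination. Wang, Kong, Bai and Jin [26] give efficient algorithms for learning approximate equilibria of normal-form games supported on approximately rationalizable actions. These works concern the individual actions in the support, and a mixture of undominated actions can still be dominated. Ganzfried [18] gives a polynomial-time test for dominated actions at a player's last decisions in two-player extensive-form games.

Other refinements of correlated equilibrium are known to be hard in other regimes. Information-value-free correlated equilibria are PPAD-hard in succinct many-player games [5], but tractable in explicit ones. Constant-expectation correlated equilibria of two-player games are PPAD-hard at exponentially small error, but have a fully polynomial approximation scheme [3]. There are also lower bounds for CCEs that mix few product distributions, for example in Markov games [16]. Theorem 1 needs neither a succinct game, nor exponentially small error, nor a sparsity bound.

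Closest to Theorem 3 are two papers of Anagnostides et al. The first encodes contraction maps in concave games with continuous action sets [2]. The second proves PPAD-hardness of finding small *fixed sets*, and hence correlated equilibria, in concave and polytope games [4]. A fixed set is a whole list of mutually justifying points. Theorem 3 concerns an explicit tree and a single strategy, output without any justification. Line-following problems have also been used to show cryptographic hardness of Nash equilibria [9] and Tarski fixed points [7].

## 4. Raked Games and Unbeatable Strategies

Our main proof passes through games in which the house may take a cut of the stakes.

**Definition 2.** A symmetric game is **raked**, with rake at most $\delta$, if
$$-\delta\le U(s,t)+U(t,s)\le 0\quad\text{for all }s,t.$$
Write $\mathrm{br}(x)=\max_sU(s,x)$. A strategy $x$ is **$\epsilon$-unbeatable** if $\mathrm{br}(x)\le\epsilon$.

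**Proposition 1.** *In a raked game, at least one marginal of every $\epsilon$-CCE is $\epsilon$-unbeatable.*

*Proof.* Adding the inequalities in (1) gives $\mathrm{br}(x)+\mathrm{br}(y)\le\mathbb E_\mu(u_1+u_2)+2\epsilon\le2\epsilon$. ∎

Applying this to a Nash equilibrium shows that every raked game has a strategy that is both $0$-undominated and $0$-unbeatable.

For example, take actions $\{0,\frac12,1\}$ and $U(a,b)=-(a-b)^2$. Alternating between $(0,0)$ and $(1,1)$ gives no regret, and the average strategy is unbeatable. However, the action $\frac12$ earns $\frac14$ more than that average against every opponent. This is a version of Gibson's example. It shows the mechanism that we use: when utility is strictly concave in one's own action, a spread-out strategy is dominated by its mean.

## 5. Theoretical Analysis

We begin with the average profile in normal-form games.

**Theorem 1.** *Fix rational constants $c,\delta>0$. For raked $m\times m$ games with utilities in $[-1,1]$ and rake at most $\delta$, the following problems are PPAD-complete with $\epsilon=m^{-c}$:*

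*(i) find a strategy that is both $\epsilon$-undominated and $\epsilon$-unbeatable;*

*(ii) find an $\epsilon$-CCE whose marginals are both $\epsilon$-undominated.*

*The same holds with $\epsilon=0$, and with correlated equilibria in place of CCEs.*

**Proof Sketch.** We encode a hard system of fixed-point equations. An action names one equation and two numbers: a value for its variable and a reading of its input. A small concave term makes every undominated strategy nearly deterministic once the equation is named.

The difficulty is that a CCE may correlate the equations named by the two players. We therefore make all interaction between different equations zero-sum, and apply Proposition 1, which holds for any correlation. A zero-sum link pushes back on the variable that it reads. We make the link weak and let the reading equation amplify the signal. The amplifier is not zero-sum, but a quadratic penalty turns it into a rake that vanishes when the players agree.

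A nearly deterministic strategy then earns almost zero against itself. If it is also unbeatable, it is almost a best response to itself, and its first-order conditions solve the system. ∎

**Corollary 1.** *Suppose an algorithm, given a two-player normal-form game with utilities in $[-1,1]$ and $\epsilon>0$, outputs a weighted sequence of profiles with average regrets at most $\epsilon$ and $\epsilon$-undominated average strategies. If its running time is polynomial in the size of the game and $1/\epsilon$, then every problem in PPAD is solvable in polynomial time.*

This follows from Theorem 1(ii) and Section 3.1. The algorithm may be centralized and may choose its weights in hindsight.

The obstacle also appears in the *tilted* games studied in [19], where the winner of a zero-sum game receives a bonus.

**Corollary 2.** *Fix a rational $\omega>0$. Problem (ii) remains PPAD-complete for games in which the players move simultaneously, chance declares a winner or a draw, the loser pays one chip, and the winner receives $1+\omega$ chips.*

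*Proof.* At an action pair with utilities $u_1,u_2\in[-1,1]$, let player $i$ win with probability
$$\frac14+\frac{(1+\omega)u_i+u_{3-i}}{4(2+\omega)}\in\Big[0,\frac12\Big].$$
Her expected payoff is $\frac\omega4(1+u_i)$. Regrets and margins are scaled by $\omega/4$, so Theorem 1 with exponent $c/2$ applies. ∎

For uncoupled play there is an unconditional bound at constant accuracy.

**Theorem 2.** *There are constants $\epsilon,c>0$ such that the following holds for infinitely many $m$. Suppose that in every $m\times m$ game with utilities in $[-1,1]$, an uncoupled procedure has, after $T$ iterations and with probability at least $2/3$, average regrets at most $\epsilon$ and $\epsilon$-undominated average strategies. Then $T\ge m^c$.*

**Proof Sketch.** In a quadratic imitation game, undominated averages have small variance. Small regret then makes their means an approximate fixed point. The history of play is thus a protocol for a problem of known high communication complexity. ∎

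We now turn to extensive-form games and drop both the average and the regret requirement. An instance of **Sink-of-Verifiable-Line** consists of an integer $n$ in unary, a string $v_0$, and Boolean circuits $S$ and $V$. It is promised that there are strings $v_1,\dots,v_{2^n}$ with
$$S(t-1,v_{t-1})=v_t\quad\text{and}\quad\big(V(t,v)=1\iff v=v_t\big)\qquad(1\le t\le2^n).$$
The task is to find $v_{2^n}$.

This includes the usual form of the problem [1, 9], by repeating the last string if necessary. It has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist [9]. It also includes the promise version of Unique End of Potential Line: take $v_t$ to be the last vertex of potential at most $t$. Hence it is at least as hard as solving simple stochastic games [15].

**Theorem 3.** *From an instance of Sink-of-Verifiable-Line, one can construct in polynomial time a two-player extensive-form game with perfect recall such that:*

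*(i) each player acts at most twice on any path;*

*(ii) exactly one strategy of each player survives iterated strict domination;*

*(iii) the string $v_{2^n}$ can be read from that strategy.*

**Proof Sketch.** A strategy describes a binary counter, with a verified checkpoint on the line for each nonzero digit. Consider the survivors with the smallest counter value. A checkpoint is worth copying even if the opponent rarely holds it, so the beliefs that justify these survivors put little weight on larger counter values. These survivors therefore justify one another. This forces them to compute the next checkpoint correctly, after which advancing the counter is strictly better. The only escape is that the counter is already at the end of the line. ∎

### 5.1. Remarks

Theorem 1 is caused by averaging. A correlated equilibrium can be found by linear programming, and every action in its support survives iterated strict domination. Hardness appears once a single round of the same test is applied to the mixture that a player would deploy. This gives a worst-case reason for Gibson's suggestion to use the current profile. Theorem 3 limits that suggestion: under the assumptions above, no polynomial-time algorithm always produces even one iteratively undominated current strategy.

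The accuracy in Theorem 1 is close to best possible. The strategies of an $\epsilon$-Nash equilibrium are $\epsilon$-undominated, so both problems can be solved in time $m^{O(\log m/\epsilon^2)}$ [21]. PPAD-hardness at inverse-polylogarithmic accuracy would therefore put PPAD in quasi-polynomial time.

Theorem 3 concerns exact domination. Its utilities have polynomially many bits, but some of its margins are exponentially small.

## 6. Conclusion

Avoiding strict domination appears to be a much weaker goal than reaching equilibrium. For the average strategy of a regret minimizer, we have shown that the two goals have the same computational complexity, already in symmetric two-player games with a small rake. In extensive form, iterated domination is cryptographically hard to avoid on its own.

Two questions remain. One is whether the quasi-polynomial algorithm for constant accuracy is optimal. The other is whether the hardness in Theorem 3 can be extended to all of PPAD when several strategies may survive.

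## Appendix A. Proofs of Technical Results

### A.1. Proof of Theorem 1

A Nash equilibrium solves (ii) with $\epsilon=0$ and is a correlated equilibrium. By Proposition 1, any solution of (ii) yields a solution of (i). Solutions can be checked by linear programming. So all the problems are in PPAD, and it suffices to prove that (i) is hard with $\epsilon=m^{-c}$.

**The source problem.** A Pure-Circuit instance asks for values in $\{0,1,\bot\}$ for a set of nodes, each of which is the output of exactly one gate.

- A NOR gate must output $1$ if both inputs are $0$, and $0$ if some input is $1$.
- A PURIFY gate has one input and two outputs. At least one output must be in $\{0,1\}$, and both must equal the input if the input is in $\{0,1\}$.

This problem is PPAD-complete [14].

**Lemma 1.** *The following problem is PPAD-hard. We are given an odd $n\ge3$, a row-stochastic matrix $C\in\{0,\frac12,1\}^{n\times n}$, and explicit piecewise-linear $10$-Lipschitz functions $f_k:[0,1]\to[0,1]$. Find $\xi\in[0,1]^n$ with*
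$$|\xi_k-f_k((C\xi)_k)|\le\tfrac1{10}\quad\text{for all }k. \tag{2}$$

*Proof.* Use one coordinate per node, and let $\rho_\theta(r)=\min\{1,\max\{0,10(r-\theta)\}\}$. For the output of a NOR gate, let its row of $C$ average the two inputs, and take $f_k=1-\rho_{0.2}$. For the outputs of a PURIFY gate, let both rows select the input, and take the functions $\rho_{0.2}$ and $\rho_{0.6}$.

Decode values at most $0.1$ as $0$, values at least $0.9$ as $1$, and others as $\bot$. A NOR gate sees an average at most $0.1$ if both inputs are $0$, and at least $0.45$ if one is $1$, so it is satisfied. A PURIFY gate copies Boolean inputs. In addition, its first output is $1$ when the input is at least $0.3$, and its second is $0$ when the input is at most $0.6$.

Extra coordinates with $C_{kk}=1$ and $f_k=0$ make $n$ odd and as large as desired. ∎

**The game.** Set
$$\beta=\frac1{100n},\qquad \kappa=\frac{\beta}{10^4n},\qquad H=16\cdot10^4n^2,\qquad \gamma=\frac{\beta}{250n},$$
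$$\tau=\frac{\gamma^2}{60n},\qquad M=\lceil 81/\tau\rceil,\qquad \epsilon_0=\frac{\kappa}{2M^2}.$$
These numbers and their reciprocals are polynomially bounded in $n$.

An action is a pair $(k,a)$ of a *block* $k\in\mathbb Z_n$ and a point $a=(a_1,a_2)\in\{0,\frac1M,\dots,1\}^2$. Let $J_{kl}$ be $1$ if $l=k+1$, $-1$ if $l=k-1$, and $0$ otherwise. With $|\cdot|$ the Euclidean norm, define
$$\phi_k(b)=\big(f_k(b_2)-b_1,\;-\beta b_2\big),$$
$$R_{kl}(a,b)=\beta\,(C_{kl}a_2b_1-C_{lk}a_1b_2)+\kappa\,(|b|^2-|a|^2)+\mathbf 1[k=l]\Big(\phi_k(b)\cdot(a-b)-6|a-b|^2\Big),$$
$$U\big((k,a),(l,b)\big)=HJ_{kl}+R_{kl}(a,b).$$
The use of a high-stakes zero-sum term to spread play over blocks is standard [11, 13].

These formulas make sense for all $a,b\in[0,1]^2$. On that square, $\phi_k$ is $12$-Lipschitz, $|\phi_k|\le\sqrt2$ and $|a-b|\le\sqrt2$. Consequently $|R_{kl}|\le15$, and $R_{kl}$ is $40$-Lipschitz in each argument.

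The antisymmetric terms cancel in the sum of the two utilities, leaving
$$U\big((k,a),(l,b)\big)+U\big((l,b),(k,a)\big)=\mathbf 1[k=l]\Big(\big(\phi_k(b)-\phi_k(a)\big)\cdot(a-b)-12|a-b|^2\Big). \tag{3}$$
By the Lipschitz bound on $\phi_k$, this lies in $[-48,0]$. So the game is raked.

For a mixed strategy $x$, let $p_k$ be the probability of block $k$. Let $z_k=(\xi_k,\zeta_k)$ be the mean of $a$ given block $k$, and let $V_k=\mathbb E[\,|a-z_k|^2\mid k\,]$. If $p_k=0$, put $z_k=0$ and $V_k=0$.

**Lemma 2.** *If $D(x)\le\epsilon_0$, then $\sum_kp_kV_k\le1/M^2$.*

*Proof.* Let $x'$ choose block $k$ with probability $p_k$ and then round each coordinate of $z_k$ randomly, without bias, to an adjacent grid point. Its conditional variances satisfy $V_k'\le1/(2M^2)$.

They also satisfy $V'_k\le V_k$. Indeed, let $X$ be grid-valued with mean between adjacent grid points $r$ and $r'$. Then $\mathbb E(X-r)(X-r')\ge0$, with equality when $X\in\{r,r'\}$. So rounding minimizes variance for the given mean.

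Against any fixed action $(l,b)$, the utility of $(k,a)$ is an affine function of $a$ minus $(\kappa+6\cdot\mathbf 1[k=l])|a|^2$. The gain of $x'$ over $x$ against that action is therefore
$$\sum_kp_k\big(\kappa+6\cdot\mathbf 1[k=l]\big)(V_k-V_k')\ \ge\ \kappa\Big(\sum_kp_kV_k-\frac1{2M^2}\Big).$$
The right side does not depend on $(l,b)$, so it is at most $D(x)\le\kappa/(2M^2)$. ∎

**Lemma 3.** *If $D(x)\le\epsilon_0$ and $\mathrm{br}(x)\le\epsilon_0$, then $\xi=(\xi_k)_k$ satisfies (2).*

*Proof.* For $a\in[0,1]^2$, put
$$F(k,a)=\sum_lp_l\,U\big((k,a),(l,z_l)\big).$$
By Lemma 2, $\mathbb E_{(l,b)\sim x}|b-z_l|\le1/M$. Every $a$ is within $1/M$ of a grid point. The Lipschitz bound on $R$ therefore gives
$$F(k,a)\le\mathrm{br}(x)+\frac{80}M\le\tau\quad\text{for all }k,a. \tag{4}$$
The right side of (3) vanishes at $a=z_k$, $b=z_l$, so
$$\sum_kp_kF(k,z_k)=0. \tag{5}$$

*The blocks are nearly equally likely.* From (4) and $|R|\le15$ we get $H(p_{k+1}-p_{k-1})\le16$ for all $k$. Since $n$ is odd, fewer than $n$ steps of length two lead from any block to any other. Hence any two block probabilities differ by at most $16n/H$, and
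$$|np_k-1|\le\frac{16n^2}H=10^{-4}. \tag{6}$$

*Each mean is nearly optimal within its block.* By (5) and then (4),
$$p_k\big(F(k,a)-F(k,z_k)\big)=p_kF(k,a)+\sum_{l\ne k}p_lF(l,z_l)\le\tau.$$
Since $p_k\ge1/(2n)$,
$$F(k,a)-F(k,z_k)\le2n\tau=\frac{\gamma^2}{30}. \tag{7}$$

*The means solve the system.* Expanding the definition of $F$ gives
$$F(k,z_k+d)-F(k,z_k)=G_k\cdot d-(\kappa+6p_k)|d|^2, \tag{8}$$
where
$$G_k=\beta\sum_lp_l\big(-C_{lk}\zeta_l,\;C_{kl}\xi_l\big)-2\kappa z_k+p_k\phi_k(z_k).$$
Use (6), the identities $n\beta=1/100$ and $n\kappa=10^{-4}\beta$, and the fact that the rows of $C$ sum to one. They give
$$\big|nG_{k,1}-(f_k(\zeta_k)-\xi_k)\big|\le\tfrac1{100}+2\cdot10^{-4}\beta+10^{-4}\le\tfrac1{50},$$
$$\big|nG_{k,2}-\beta\big((C\xi)_k-\zeta_k\big)\big|\le4\cdot10^{-4}\beta\le\tfrac{\beta}{1000}.$$

Call $f_k(\zeta_k)$ the target of $\xi_k$, and $(C\xi)_k$ the target of $\zeta_k$. Both targets lie in $[0,1]$. Suppose $\xi_k$ is at least $1/20$ from its target, or $\zeta_k$ is at least $1/200$ from its target. Then the corresponding component of $G_k$ points toward the target and has magnitude at least $\gamma$.

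Move that coordinate toward its target by $\gamma/14$. The point stays in the square, because $\gamma/14<1/200$. By (8), the gain is at least
$$\frac{\gamma^2}{14}-7\Big(\frac{\gamma}{14}\Big)^2=\frac{\gamma^2}{28},$$
contradicting (7). Thus both coordinates are close to their targets, and
$$|\xi_k-f_k((C\xi)_k)|\le\frac1{20}+\frac{10}{200}=\frac1{10}.\qquad∎$$

To finish the proof of Theorem 1, divide all utilities by $2H$. They now lie in $[-1,1]$, and the rake is at most $24/H$, which is below $\delta$ for large $n$. Lemma 3 applies with tolerance $\epsilon_0/(2H)$.

Duplicate actions until their number $m$ satisfies $m^{-c}\le\epsilon_0/(2H)$. This keeps $m$ polynomial in $n$. Merging duplicates changes neither $D$ nor $\mathrm{br}$, so any solution of (i) gives a solution of (2) in polynomial time. ∎

### A.2. Proof of Theorem 2

Here $\|\cdot\|$ is the normalized Euclidean norm, that is, the root mean square of the coordinates. We use the following theorem of Ganor, Karthik and Pálvölgyi [17], which builds on [6, 24].

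> There are constants $\lambda\ge1$ and $\epsilon_1>0$, and dimensions $n'=O(n)$, with the following property. One party holds a $\lambda$-Lipschitz map $f:[0,1]^n\to[0,1]^{n'}$, and the other holds a $\lambda$-Lipschitz map $g:[0,1]^{n'}\to[0,1]^n$. Finding $z$ with $\|g(f(z))-z\|\le\epsilon_1$ has randomized communication complexity $2^{\Omega(n)}$.

We use an imitation game, as in [24]. Let $M$ be a constant to be chosen, and put $\epsilon=1/M^2$ and $r=\sqrt{2\epsilon}$. The players choose points $a\in[0,1]^n$ and $b\in[0,1]^{n'}$ on grids of spacing $1/M$, and receive
$$u_1(a,b)=-\|a-g(b)\|^2,\qquad u_2(a,b)=-\|b-f(a)\|^2.$$
After duplicating actions, each player has $m=2^{O(n)}$ of them.

Let $\mu$ be an $\epsilon$-CCE with $\epsilon$-undominated marginals, and let $\bar a,\bar b$ be their means. Against every $b$, the unbiased rounding of $\bar a$ gains at least $\mathbb E\|a-\bar a\|^2-1/(4M^2)$ over the first marginal. Hence $\mathbb E\|a-\bar a\|^2\le r^2$. Likewise $\mathbb E\|b-\bar b\|^2\le r^2$.

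Let $a^*$ be a grid point nearest to $g(\bar b)$. By the triangle inequality,
$$\big(\mathbb E\|a^*-g(b)\|^2\big)^{1/2}\le(1+\lambda)r.$$
Applying (1) to the deviation $a^*$ gives $(\mathbb E_\mu\|a-g(b)\|^2)^{1/2}\le(2+\lambda)r$. Therefore
$$\|\bar a-g(\bar b)\|\le\mathbb E_\mu\|a-g(b)\|+\mathbb E\|g(b)-g(\bar b)\|\le2(1+\lambda)r.$$
The same bound holds for $\|\bar b-f(\bar a)\|$, and so
$$\|\bar a-g(f(\bar a))\|\le2(1+\lambda)^2r.$$
Choose $M$ so that this is at most $\epsilon_1$.

The holder of $g$ can simulate player 1, and the holder of $f$ can simulate player 2. Announcing the actions takes $2T\lceil\log_2m\rceil$ bits, after which both know the empirical distribution $\mu$ and hence $\bar a$. Thus $T\ge2^{\Omega(n)}=m^{\Omega(1)}$. ∎

### A.3. Proof of Theorem 3

Storing checkpoints at the scales of a binary counter comes from Bennett's pebbling technique [8] and its use in [1, 9]. What is needed here is a version that works against arbitrary mixtures of surviving strategies.

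**Certificates.** Take a circuit that checks $1\le t\le2^n$ and $V(t,v)=1$. Introduce a variable for each of its inputs and gates. This gives a CNF formula $\Phi$, with at most three variables per clause, whose satisfying assignments are exactly $w^1,\dots,w^{2^n}$. Here $w^t$ lists the binary digits of $t$ in positions $0,\dots,n$, followed by $v_t$ and the gate values.

For $0\le j\le n$, let $\Phi_j$ be $\Phi$ together with unit clauses setting digit $j$ to $1$ and all lower digits to $0$. A *query* for $\Phi_j$ is either one variable or one clause. An *answer* assigns values to the variables of the query, and must satisfy the query if it is a clause.

**Strategies.** Chance privately deals each player a uniformly random component. A component is either a *register* $j\in\{0,\dots,n\}$ or a gate of a circuit $N$ described below.

- At a gate, the player chooses a bit.
- At register $j$, she chooses *empty*, *keep* or *load*. After *keep* or *load*, chance privately deals a uniformly random query for $\Phi_j$, and she answers it.

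For a pure strategy $s$, call register $j$ *full* if $s$ chooses *keep* or *load* there. Let $e_j(s)$ be $1$ if it is full and $0$ otherwise. Its *content* $W_j(s)$ is the string of answers to the single-variable queries, or the zero string if the register is empty. The *counter* of $s$ is $t(s)=\sum_je_j(s)2^j$.

The circuit $N$ consists of NAND gates and takes all the bits $e_j$ and contents $W_j$ as input. If the counter $t$ is below $2^n$, it extracts the string $v$ from the lowest full register, using $v_0$ if there is none. It then outputs the assignment to the variables of $\Phi$ determined by the input $(t+1,S(t,v))$. If $t\ge2^n$, it outputs the zero string. Let $L(s)$ be the bits that $s$ chooses at the output gates of $N$.

**Utilities.** Let $K$ be $n$ plus the largest number, over $j$, of pairs consisting of a query for $\Phi_j$ and one of its variables. Put
$$\eta_j=(4K+5)^{-j-1}\qquad(0\le j\le n+1).$$
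For either player, the utility of $s$ against $s'$ is a sum over components.

A gate with inputs $\alpha,\alpha'$ contributes $0$ if $s$ chooses $0$. If $s$ chooses $1$, it contributes
$$\tfrac32-\alpha(s')-\alpha'(s'). \tag{9}$$
Here each input is a bit $e_j$, a content bit, or the bit chosen at an earlier gate, and it is read from $s'$.

An empty register contributes $0$. A full register $j$ has a *source* $(\chi,Y)$, equal to $(e_j(s'),W_j(s'))$ for *keep* and to $(1,L(s'))$ for *load*. Let $\mathrm{dis}(s,Y)$ count the query–variable pairs at this register on which the answer of $s$ differs from $Y$. The register contributes
$$\chi\cdot\Big(\tfrac14-\mathrm{dis}(s,Y)\Big)-\sum_{k=j+1}^n\mathbf 1\big[W_j(s)_k\ne e_k(s')\big]-\eta_{j+1}. \tag{10}$$

These utilities come from a tree of polynomial size. For a leaf $z$ of one player's decision problem, let $s[z]$ indicate that $s$ takes all of that player's actions on the path to $z$. The constant $1$, and the indicator of any option or answer, are linear combinations of the $s[z]$. So is the indicator that a register is full and has a given value at a given content bit. Hence the sum of (9) and (10) has the form $\sum_{z,z'}A_{zz'}s[z]s'[z']$, with efficiently computable coefficients.

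Let the players go through their decision problems in turn, with independent chance moves and no observation of each other. At the leaf $(z,z')$, pay player 1 the amount $A_{zz'}$ and player 2 the amount $A_{z'z}$, each divided by the chance probability of that leaf. This game has perfect recall, has the stated expected utilities, and satisfies (i).

**Survivors.** By symmetry, both players have the same set $Z$ of surviving pure strategies. For each $s\in Z$, fix a belief $\nu_s$ on $Z$ to which $s$ is a best response. Since utility is a sum over components, $s$ is optimal against $\nu_s$ in each component separately.

Let $t^*=\min_{s\in Z}t(s)$, with binary digits $t^*_k$. Define
$$Z_j=\{s\in Z: e_k(s)=t^*_k\text{ for all }k\ge j\},\qquad t[j]=2^j+\sum_{k>j}t^*_k2^k.$$
In particular, $Z_{n+1}=Z$ and $Z_0\ne\emptyset$.

**Lemma 4.** *Let $s\in Z$ satisfy $\nu_s(Z_{j+1})\ge1-\eta_{j+1}$. If register $j$ of $s$ is full, then $t[j]\le2^n$ and all its answers agree with $w^{t[j]}$.*

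*Proof.* The expectation of (10) is nonnegative, since *empty* is available. If two answers disagreed on a variable, then $\mathrm{dis}(s,Y)\ge1$ for every $Y$, and (10) would always be negative. So all answers agree with $W_j(s)$, which therefore satisfies $\Phi_j$.

If $W_j(s)_k\ne t^*_k$ for some $k$ with $j<k\le n$, the sum in (10) would have expectation at least $1-\eta_{j+1}>\frac14$. The expectation of (10) would again be negative. So the time recorded in $W_j(s)$ is $t[j]$, and the lemma follows from the description of the satisfying assignments of $\Phi$. ∎

**Lemma 5.** *For $0\le j\le n+1$, every $s\in Z_j$ satisfies $\nu_s(Z_j)\ge1-\eta_j$.*

*Proof.* We use downward induction on $j$. The case $j=n+1$ is immediate. Assume the claim for $j+1$.

If $t^*_j=1$, then $Z_j=Z_{j+1}$ by the minimality of $t^*$, and we are done.

Suppose $t^*_j=0$. Take $s\in Z_j$, so that its register $j$ is empty, and let $q=\nu_s(Z_{j+1}\setminus Z_j)$. We may assume $q>0$. By the induction hypothesis and Lemma 4, every strategy in $Z_{j+1}\setminus Z_j$ holds $w^{t[j]}$ in register $j$.

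Consider switching register $j$ to *keep* and answering according to $w^{t[j]}$. Against $Z_{j+1}$, neither mismatch penalty in (10) is incurred. Against any other strategy, the two penalties total at most $K$. The switch therefore earns at least
$$\frac q4-K\eta_{j+1}-\eta_{j+1}.$$
Since *empty* is optimal, $q\le4(K+1)\eta_{j+1}$. Hence
$$\nu_s(Z\setminus Z_j)\le\eta_{j+1}+q\le(4K+5)\eta_{j+1}=\eta_j.\qquad∎$$

**The circuit is evaluated correctly.** By Lemmas 4 and 5, all strategies in $Z_0$ have the same bits $e_j$ and the same contents. Each is a best response to a belief with weight at least $1-\eta_0>\frac34$ on $Z_0$.

Suppose the inputs of a gate are constant on $Z_0$. Under such a belief, (9) has negative expectation if both inputs are $1$, and positive expectation otherwise. By induction through $N$, every strategy in $Z_0$ chooses the correct value at every gate.

**The counter reaches the end.** Suppose $t^*<2^n$. If $t^*>0$, the lowest full register of each strategy in $Z_0$ holds $w^{t^*}$. If $t^*=0$, the circuit uses $v_0$. In both cases $L(s')=w^{t^*+1}$ for all $s'\in Z_0$.

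Let $j$ be the lowest index with $t^*_j=0$, so that $t[j]=t^*+1$. A strategy $s\in Z_0$ leaves register $j$ empty. Switching to *load* and answering according to $w^{t^*+1}$ earns at least
$$\frac14-K\eta_0-\eta_{j+1}\ \ge\ \frac14-\frac{K+1}{4K+5}\ >\ 0$$
against $\nu_s$. This is a contradiction, so $t^*\ge2^n$.

**The survivor is unique.** Every survivor now has register $n$ full. By Lemma 4, its answers there agree with $w^{2^n}$, which contains $v_{2^n}$. This proves (iii).

For $j<n$ we have $t[j]>2^n$. By Lemmas 4 and 5, no strategy in $Z_{j+1}$ has register $j$ full. It follows that $Z=Z_n=\dots=Z_0$, so all survivors choose the same gate values, and $L$ is the zero string on $Z$.

Since $w^{2^n}$ is not the zero string, *load* at register $n$ has negative utility against every survivor. All survivors therefore choose *keep* there. This determines the strategy and proves (ii). ∎

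## References

[1] T. Abbott, D. Kane, P. Valiant. On algorithms for Nash equilibria. Manuscript, 2004.

[2] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. On the complexity of correlated equilibria beyond normal-form games. arXiv:2605.17665, 2026.

[3] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621, 2026.

[4] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Fixed sets and the hardness of computing correlated equilibria. arXiv:2610.28141, 2026.

[5] I. Anagnostides, W. Zheng. Algorithmic collusion and the complexity of information-value-free equilibria. arXiv:2609.22757, 2026.

[6] Y. Babichenko, A. Rubinstein. Communication complexity of approximate Nash equilibria. STOC, 2017.

[7] E. Batziou, J. Fearnley, A. Hollender, R. Savani. No polynomial-time algorithm for Tarski fixed points unless cryptographic assumptions fail. arXiv:2611.27977, 2026.

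[8] C. H. Bennett. Time/space trade-offs for reversible computation. SIAM Journal on Computing 18, 1989.

[9] N. Bitansky, O. Paneth, A. Rosen. On the cryptographic hardness of finding a Nash equilibrium. FOCS, 2015.

[10] N. Cesa-Bianchi, G. Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.

[11] X. Chen, X. Deng, S.-H. Teng. Settling the complexity of computing two-player Nash equilibria. Journal of the ACM 56, 2009.

[12] V. Conitzer, T. Sandholm. Complexity of (iterated) dominance. EC, 2005.

[13] C. Daskalakis, P. W. Goldberg, C. H. Papadimitriou. The complexity of computing a Nash equilibrium. SIAM Journal on Computing 39, 2009.

[14] A. Deligkas, J. Fearnley, A. Hollender, T. Melissourgos. Pure-Circuit: Strong inapproximability for PPAD. FOCS, 2022.

[15] J. Fearnley, S. Gordon, R. Mehta, R. Savani. Unique end of potential line. Journal of Computer and System Sciences 114, 2020.

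[16] D. J. Foster, N. Golowich, S. M. Kakade. Hardness of independent learning and sparse equilibrium computation in Markov games. ICML, 2023.

[17] A. Ganor, Karthik C. S., D. Pálvölgyi. On communication complexity of fixed point computation. ACM Transactions on Economics and Computation 9, 2021.

[18] S. Ganzfried. Dominated actions in imperfect-information games. arXiv:2504.09716.

[19] R. Gibson. Regret minimization in non-zero-sum games with applications to building champion multiplayer computer poker agents. arXiv:1305.0034, 2013.

[20] S. Hart, A. Mas-Colell. A simple adaptive procedure leading to correlated equilibrium. Econometrica 68, 2000.

[21] R. J. Lipton, E. Markakis, A. Mehta. Playing large games using simple strategies. EC, 2003.

[22] C. H. Papadimitriou. On the complexity of the parity argument and other inefficient proofs of existence. Journal of Computer and System Sciences 48, 1994.

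[23] D. G. Pearce. Rationalizable strategic behavior and the problem of perfection. Econometrica 52, 1984.

[24] T. Roughgarden, O. Weinstein. On the communication complexity of approximate fixed points. FOCS, 2016.

[25] Y. Viossat, A. Zapechelnyuk. No-regret dynamics and fictitious play. Journal of Economic Theory 148, 2013.

[26] Y. Wang, D. Kong, Y. Bai, C. Jin. Learning rationalizable equilibria in multiplayer games. arXiv:2210.11402, 2022.

[27] J. Wu, H. Xu, F. Yao. Uncoupled bandit learning towards rationalizability: Benchmarks, barriers, and algorithms. arXiv:2111.05486, 2021.

[28] M. Zinkevich, M. Johanson, M. Bowling, C. Piccione. Regret minimization in games with incomplete information. Advances in Neural Information Processing Systems 20, 2008.
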